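# Few-Shot Imitation Implies a Linear Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Du, Kakade, Luo and Saunshi (2020) showed that experts who are linear in a shared representation can be imitated from few demonstrations. We prove a converse. Fix any transition function, and suppose that some method can imitate every expert on it from $n$ demonstrations. Then there is a frozen representation, of norm proportional to $\sqrt n$, on which stochastic gradient descent over linear heads has the same one-step error up to an absolute constant. Up to a polynomial in the number of actions, this also holds when actions are hidden. For tasks with a common initial distribution, polynomially many demonstrations suffice if and only if a linear representation of polynomial size exists. We assume no structure in the dynamics or the experts. A counterexample shows that the last equivalence fails if only deterministic experts have to be imitated.

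## 1 Introduction

An agent that has watched many experts in one environment should be able to copy the next one from a handful of demonstrations. Arora et al. (2020) proved this under a structural assumption: some representation of the state makes every expert a softmax-linear policy. The representation is learned once and frozen, and a new task supplies only a linear head. But experience could be stored in other ways, such as a model, a library of policies or a learned algorithm. If any of these makes few-shot imitation possible, must a linear representation exist?

For classification the answer is no, since classes of small VC dimension can fail to have any low-dimensional or large-margin embedding (Ben-David et al., 2002). We show that the answer is yes for the class of all tasks on a given transition function. Our benchmark is the best learner that knows the dynamics and the task distribution exactly, so it covers every form of pre-training. The results are as follows.

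- **Behavioral cloning.** In every environment, one pass of logistic regression on a suitable frozen representation has one-step error within an absolute constant of the benchmark, using the same number of demonstrations. With polynomially more demonstrations, it is enough to assume that optimal experts can be matched in expected cost.
- **Observations alone.** When both learners see only states, the same holds with a factor $O(K^{3/2})$, where $K$ is the number of actions.
- **A common initial distribution.** The first two results let a task start anywhere. If all tasks start from one distribution, few-shot imitation is a weaker hypothesis. It is still equivalent, up to polynomials, to the existence of a small linear representation. Here the hypothesis must cover stochastic experts: otherwise the representation can be exponentially large in the horizon.

The key idea is to build the representation from a failed attempt at a lower bound. We greedily assemble a hard family of experts. Since imitation is easy, the construction gets stuck, and the reason it gets stuck is a linear model of what the actions do.

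**Organization:** Section 2 covers earlier work, Section 3 fixes the setting, and Section 4 gives the common structure of the arguments. Sections 5, 6 and 7 treat the three cases above. Section 8 lists open questions, and the proofs are in the appendices.

## 2 Related Work

Guarantees for multi-task representation learning either assume that a good representation exists or compete with the best one in a given class. This is so in supervised learning (Maurer et al., 2016; Tripuraneni et al., 2020) and in imitation (Arora et al., 2020; Chan et al., 2023). The limits of linear methods in supervised learning are studied by Ben-David et al. (2002) and Kamath et al. (2020).

The closest work places the assumption on the environment. Nachum and Yang (2021) show that under approximately linear dynamics, a log-linear policy with small behavioral cloning gradient matches any expert. We reuse their observation that this gradient is a feature mismatch. Moulin et al. (2025) imitate arbitrary experts from $\tilde O(d/\epsilon^2)$ samples when action values are linear in $d$ known features, and our averaging of online iterates resembles theirs. Viano et al. (2026) weaken the value assumption by querying the expert interactively. These papers take the structure as given. Minimax lower bounds for imitation (Rajaraman et al., 2020; Foster et al., 2024) construct worst-case environments. We derive the structure from learnability, separately in each environment, and we know of no earlier result in that direction.

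Several of our tools have classical origins. Lemma B.2 is a finite, weighted form of the change-of-density arguments for $L_1$ due to Kadec and Pełczyński (1962), Rosenthal (1973) and Maurey (1974). Near-optimality of linear estimators through a hardest cube goes back to Donoho et al. (1990), and factorizations characterize sample complexity in local privacy (Edmonds et al., 2020). The first step in Section 7 establishes an approximate form of coverability (Xie et al., 2023).

## 3 Preliminaries

**Markov decision processes:** The state space $\mathcal S$ is finite but arbitrarily large. There are $K\ge2$ actions, the horizon is $H\ge 2$, and $P_{s,a}\in\mathbb R^{\mathcal S}$ is the law of the next state. For $v\in\mathbb R^K$ put $P_sv=\sum_av_aP_{s,a}$. For a decision rule $\pi$ and a measure $\nu$ on states, put $\pi\cdot\nu=\sum_s\nu(s)P_s\pi(s)$. A policy $\boldsymbol\pi$ has one possibly stochastic decision rule $\pi_h$ per level, and $\nu_h^{\boldsymbol\pi}$ is its state distribution at level $h$.

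**Multi-task imitation learning:** All tasks share $P$. A task $\mu$ consists of an initial distribution, unobserved state costs $c_h:\mathcal S\to[0,1]$, and an arbitrary expert $\boldsymbol\pi^*$ with state distributions $\nu_h^*$. We use the inner loss from Section 6 of Arora et al. (2020), with all functions bounded by one as discriminators:
$$\ell_h^\mu(\pi)=\|\pi\cdot\nu_h^*-\nu_{h+1}^*\|_1 .$$
Write $J_c$ for expected total cost. Since Markov kernels contract the $\ell_1$ norm,
$$\operatorname{gap}_\mu(\boldsymbol\pi):=\max_c\,[J_c(\boldsymbol\pi)-J_c(\boldsymbol\pi^*)]=\frac12\sum_h\|\nu_h^{\boldsymbol\pi}-\nu_h^*\|_1\le\frac12\sum_{h<H}(H-h)\,\ell_h^\mu(\pi_h).\tag{1}$$
So an expected loss of $\epsilon$ at each level gives an expected gap of at most $H^2\epsilon/4$.

**Representations:** A representation of dimension $d$ and norm $R$ is a map $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi(s)\|_2\le R$. Its linear policies are
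$$\Pi^\phi=\{s\mapsto\operatorname{softmax}(W\phi(s)):\|W\|_F\le1\}.$$
For a task distribution $\eta$, the outer objective of the bi-level problem is $L_h(\phi)=\mathbb E_{\mu\sim\eta}\min_{\pi\in\Pi^\phi}\ell_h^\mu(\pi)$. Arora et al. use their Assumption 6.2 (policy realizability) only to make the minimum of $L_h$ vanish. We therefore ask for a $\phi$ with small $L_h(\phi)$.

**The benchmark:** For tasks with $H=2$, which involve one decision, define
$$\mathcal E_n=\sup_\eta\ \inf_{\hat\pi}\ \mathbb E_{\mu\sim\eta}\,\mathbb E\,\ell_1^\mu(\hat\pi).$$
The infimum is over all learners that know $P$ and $\eta$, see $n$ demonstrations of $\mu$, and output any decision rule. Define $\mathcal E_n^{\rm obs}$ in the same way with the actions removed from the demonstrations. Both quantities depend only on $P$ and $n$. Longer horizons contain this problem, so for any $H$ no learner can guarantee an expected gap below $\mathcal E_n/2$.

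## 4 A Framework for the Converse

**Informal Theorem 4.1.** *If every expert in an environment can be imitated from few demonstrations, then one small representation makes $\min_{\pi\in\Pi^\phi}\ell_h^\mu(\pi)$ small for every task.*

Each version of this statement rests on three properties.

1. Few-shot imitation limits how many independent effects the actions can have.
2. Under that limit, there are features whose means control the next-state distribution.
3. A linear head can match the feature means of any expert.

The third property holds for all features, so we treat it here.

**From features to heads:** Let $\psi(s,a)$ be vectors of norm at most $Q$. For $\|\theta\|_2\le B$, let $\pi_\theta(a|s)\propto\exp\langle\theta,\psi(s,a)\rangle$. These rules belong to $\Pi^\phi$ for
$$\phi(s)=B\sqrt K\,(\psi(s,1),\dots,\psi(s,K)),\qquad R=KBQ,\tag{2}$$
as one sees by taking $W=I_K\otimes\theta^\top/(B\sqrt K)$. Given $\nu$ and $\pi^*$, the feature mismatch of a rule $\pi$ is
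$$\Delta(\pi)=\sum_{s,a}\nu(s)\,(\pi^*(a|s)-\pi(a|s))\,\psi(s,a).$$

**Learning a head from samples:** Let $(s_j,a_j,\hat\psi_j)$, $j\le n$, be i.i.d. with $s_j\sim\nu$ and $a_j\sim\pi^*(s_j)$. Assume that, given $(s_j,a_j)$, the vector $\hat\psi_j$ has mean $\psi(s_j,a_j)$ and mean squared norm at most $Q^2$. Start from $\theta_1=0$ and set
$$\xi_j=\hat\psi_j-\sum_a\pi_{\theta_j}(a|s_j)\psi(s_j,a),\qquad\theta_{j+1}=\operatorname{Proj}_{\|\theta\|_2\le B}\Big(\theta_j+\frac{B\,\xi_j}{2Q\sqrt n}\Big),\qquad\hat\pi=\frac1n\sum_{j=1}^n\pi_{\theta_j}.\tag{3}$$
When $\hat\psi_j=\psi(s_j,a_j)$, this is projected stochastic gradient descent on the behavioral cloning loss $-\ln\pi_\theta(a|s)$. We run (3) separately at each level on the same $n$ trajectories. Drawing one iterate uniformly and independently at each level gives a policy made of single heads, with the same expected cost as the averaged policy.

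**Lemma 4.2.**

1. *If $\nu$ has total mass at most one, some $\theta$ with $\|\theta\|_2\le B$ satisfies $\|\Delta(\pi_\theta)\|_2\le(\ln K)/B$.*
2. *The output of (3) satisfies $\mathbb E\|\Delta(\hat\pi)\|_2\le(\ln K)/B+4Q/\sqrt n$.*

In Sections 5 and 6, the second property takes the form of a factorization. We find vectors $o_s$ and a linear map $D$ such that, for all $s$, $a$ and $y$,
$$\|P_{s,a}-o_s-D\psi(s,a)\|_1\le\alpha,\qquad\|Dy\|_1\le\lambda\|y\|_2.\tag{4}$$
The offsets $o_s$ cancel when two rules are compared. Taking $\nu=\nu_h^*$ and $\pi^*=\pi_h^*$, we obtain
$$\ell_h^\mu(\pi)\le2\alpha+\lambda\|\Delta(\pi)\|_2.\tag{5}$$

## 5 The Converse for Behavioral Cloning

In this section actions are observed, and $\hat\psi_j=\psi(s_j,a_j)$.

**Theorem 5.1.** *For every $P$ and $n\ge1$ there is a representation $\phi$ of norm $R=K\ln K\sqrt{8n}$ such that, for every horizon, task $\mu$ and level $h$,*
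$$\min_{\pi\in\Pi^\phi}\ell_h^\mu(\pi)\le75\,\mathcal E_n .$$
*Moreover, running (3) on $n$ demonstrations gives*
$$\mathbb E\,\ell_h^\mu(\hat\pi_h)\le240\,\mathcal E_n\qquad\text{and}\qquad\mathbb E\operatorname{gap}_\mu(\hat{\boldsymbol\pi})\le60H^2\mathcal E_n .$$
*After a change in the absolute constants, $\phi$ can be taken to have dimension $O(Kn\ln(K|\mathcal S|))$.*

The benchmark $\mathcal E_n$ involves stochastic experts and all costs at once. A much weaker hypothesis is enough if we allow polynomially more demonstrations.

**Theorem 5.2.** *Let $0<\epsilon\le 1$. Consider tasks with $H=2$ whose expert is deterministic and optimal for the task's cost. Suppose that for every distribution over such tasks, some learner has expected excess cost at most $\epsilon$ from $n\ge 1$ demonstrations. Put $N=\lceil3nK\ln K/\epsilon^4\rceil$. Then there is a representation of norm $K\ln K\sqrt{2N}$ on which (3), run with $N$ demonstrations, has expected gap at most $9H^2\epsilon$. This holds for every horizon and every expert, optimal or not.*

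**Discussion:** The learner in Theorem 5.1 knows the environment only through $\phi$, and it never interacts with it. The expert may be far from every linear policy as a map from states to actions. Even so, for one decision, full knowledge of the dynamics and the task distribution improves the worst-case error by at most a constant factor. The factor $H^2$ is the usual propagation of error in (1). The bound $R=O(\sqrt n)$ for $K=2$ cannot be improved in general (Remark D.3).

The proof gives (4) with $\alpha,\lambda=O(\mathcal E_n)$. Thus a norm-bounded version of the linear model of Nachum and Yang (2021), imposed only on the differences between actions, is necessary for few-shot imitation. Low rank is not necessary. For example, let action $\pm1$ at state $j\in[M]$ lead to a uniform absorbing state $z\in\{\pm1\}^M$ with $z_j=\pm1$. The rank exceeds $M$. Yet $\psi(j,\pm1)=\pm e_j$ and $(Dy)(z)=2^{-M}\langle y,z\rangle$ satisfy (4) with $\alpha=0$ and $\lambda=1$, so $\mathcal E_n=O(n^{-1/2})$ for every $M$.

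### 5.1 Proof sketch

Choose about $n$ pairs of actions, each at some state, and let $x_i$ be the difference between the two transition laws in pair $i$. An expert who resolves each pair by a random sign keeps a constant fraction of the signs hidden after $n$ demonstrations. By Khintchine's inequality, the function $g=\frac1n(\sum_ix_i^2)^{1/2}$ on $\mathcal S$ must then have total mass $O(\mathcal E_n)$.

Now add pairs greedily until none increases this mass by much. At that point every action difference splits in two. One part has $\ell_1$ norm $O(\mathcal E_n)$, and the other has small Euclidean norm after division by $\sqrt g$. The second part is the feature.

## 6 The Converse for Observations Alone

Since $\mathcal E_n\le\mathcal E_n^{\rm obs}$, Theorem 5.1 already gives a good representation whenever imitation from states is possible. The remaining question is whether its heads can be learned from states at the best possible rate. For this we use different features.

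**Choice of $\hat\psi$:** At each state we diagonalize the information that the next state carries about the action. The expert's behavior along a weakly informative direction can only be estimated with high variance. The same direction also supports a stronger lower bound, which forces its feature to be short. The two effects cancel. The result is a fixed function $\hat\psi(s,s')$ that replaces the action label in (3).

**Theorem 6.1.** *For every $P$ and $n\ge1$ there are a representation of norm $K\ln K\sqrt{8n}$ and a function $\hat\psi(s,s')$ with the following property. For every horizon, task $\mu$ and level $h$, running (3) on $n$ state-only demonstrations gives*
$$\mathbb E\,\ell_h^\mu(\hat\pi_h)\le100K^{3/2}\mathcal E_n^{\rm obs}\qquad\text{and}\qquad\mathbb E\operatorname{gap}_\mu(\hat{\boldsymbol\pi})\le25K^{3/2}H^2\mathcal E_n^{\rm obs}.$$

**Discussion:** Once $\phi$ and $\hat\psi$ are fixed, a new task requires no resets and no min-max problem, and the bound has no Bellman error term.

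The bounds on $\ell_h^\mu$ in Theorems 5.1 and 6.1 also hold for any loss $\|T(\pi\cdot\nu_h^*-\nu_{h+1}^*)\|_1$ with $T$ linear, provided the benchmark uses that loss too. One simply applies $T$ to the transition differences in the proofs. This covers, for instance, discriminators that look only at a chosen part of the state.

## 7 Tasks with a Common Initial Distribution

The arguments above start the expert at states of our choosing. Now fix one initial distribution for all tasks. No individual state need be reachable with noticeable probability, so a different argument is required.

Let $n(\epsilon)$ be the least $n\ge1$ such that, for every distribution over experts, some learner given $n$ demonstrations with actions achieves $\mathbb E\max_h\|\nu_h^{\hat{\boldsymbol\pi}}-\nu_h^*\|_1\le\epsilon$. Put $I(r)=2H\,n(r/4)\ln K$.

**Theorem 7.1.** *Let $0<\delta<1$, and set*
$$C=\frac{33\,I(\delta/4)}{\delta^2},\qquad\beta=\frac\delta{CK},\qquad\Lambda=2\sqrt{\ln(8K/\beta)},\qquad N=\Big\lceil\frac{200\,I(\beta/(4\Lambda))}{\beta^2}\Big\rceil.$$
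*There are representations $\phi_1,\dots,\phi_{H-1}$, of dimension and norm at most $KN$, such that $\min_{\pi\in\Pi^{\phi_h}}\ell_h^\mu(\pi)\le3\delta$ for every expert and every level.*

**Corollary 7.2.** *Consider environments indexed by $m$, each with its own fixed initial distribution and with $H,K\le\operatorname{poly}(m)$. The number of states is unrestricted. The following are equivalent.*

1. *For all $\epsilon$, $\operatorname{poly}(m,1/\epsilon)$ demonstrations suffice to imitate every expert to accuracy $\epsilon$.*
2. *For all $\epsilon$, there are representations of dimension and norm $\operatorname{poly}(m,1/\epsilon)$ with $\min_{\pi\in\Pi^{\phi_h}}\ell_h^\mu(\pi)\le\epsilon$ for every expert and level.*
3. *Statement 1 holds with state-only demonstrations.*

Theorem 5.2 has no analogue in this setting.

**Theorem 7.3.** *For every $p\in(0,1)$ and $H\ge4$ there is an environment with two actions and one initial state such that:*

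1. *one learner imitates every deterministic expert with $\mathbb E\max_h\|\nu_h^{\hat{\boldsymbol\pi}}-\nu_h^*\|_1\le\sqrt p+1/\sqrt n$, for every $n\ge1$;*
2. *for some distribution over optimal deterministic experts, every $\phi$ with $L_{H-1}(\phi)\le1/2$ has $\min(d,R^2)=\Omega(p\,2^H)$.*

**Discussion:** Corollary 7.2 identifies the environments in which arbitrary experts can be imitated efficiently. They are exactly those in which a small representation makes the outer objective of Arora et al. small for every task distribution. Theorem 7.3 shows that this relies on the richness of the class of experts. If that class is restricted, even just to deterministic policies, linear heads can be exponentially wasteful.

### 7.1 Proof sketch

A demonstration reveals at most $H\ln K$ nats about the expert. Hence the set of reachable distributions at each level has small metric entropy. We use this fact twice. At level $h$, it gives one reachable distribution $\bar\nu$ that nearly dominates all the others. At level $h+1$, it limits the number of large and nearly orthogonal changes that a decision rule can cause when started from $\bar\nu$, because random combinations of many such changes would be hard to cover. A maximal family of these changes supplies the features.

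## 8 Conclusion

For tasks that share nothing but their dynamics, a frozen representation with linear heads is necessary as well as sufficient for few-shot imitation. Our representations are built from $P$. How many source tasks are needed to learn them is a separate question. We also do not know whether the factor $H^2$ in Theorem 5.1 can be removed by comparing with the best $H$-step learner. Finally, the polynomial in Theorem 7.1 is large because the hypothesis is used at two accuracies, and we leave open whether one accuracy suffices.

## Appendix A: Proof of Lemma 4.2

For logits $z\in\mathbb R^K$ we have $\max_az_a\le\ln\sum_ae^{z_a}\le\langle\operatorname{softmax}(z),z\rangle+\ln K$. Applying this at each state gives
$$\langle\theta,\Delta(\pi_\theta)\rangle\le\ln K\qquad\text{for all }\theta.\tag{6}$$

For part 1, let $\theta$ minimize $-\sum_{s,a}\nu(s)\pi^*(a|s)\ln\pi_\theta(a|s)$ over the ball of radius $B$. The gradient is $-\Delta(\pi_\theta)$, so $\langle\Delta(\pi_\theta),\theta'-\theta\rangle\le0$ for every $\theta'$ in the ball. Maximizing over $\theta'$ and using (6) gives $B\|\Delta(\pi_\theta)\|_2\le\ln K$.

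For part 2, let $\gamma=B/(2Q\sqrt n)$. Given the past, $\xi_j$ has mean $\Delta(\pi_{\theta_j})$ and mean squared norm at most $4Q^2$. For $\theta'$ in the ball,
$$\|\theta_{j+1}-\theta'\|_2^2\le\|\theta_j-\theta'\|_2^2-2\gamma\langle\xi_j,\theta'-\theta_j\rangle+\gamma^2\|\xi_j\|_2^2 .$$
Summing over $j$ and maximizing over $\theta'$ gives
$$B\Big\|\sum_j\xi_j\Big\|_2\le\sum_j\langle\xi_j,\theta_j\rangle+\frac{B^2}{2\gamma}+\frac\gamma2\sum_j\|\xi_j\|_2^2 .$$
Taking expectations and using (6), we get $\mathbb E\|\sum_j\xi_j\|_2\le n(\ln K)/B+2Q\sqrt n$. Finally, $\sum_j\xi_j-n\Delta(\hat\pi)$ is a sum of martingale differences, so its expected norm is at most $2Q\sqrt n$. ∎

## Appendix B: Proofs for Behavioral Cloning

Squares, roots and maxima of vectors in $\mathbb R^{\mathcal S}$ are taken coordinatewise. The $\sigma_i$ are independent uniform signs. We use two standard facts.

- **Symmetry.** If $Z$ is a symmetric random vector, then $\mathbb E\|Z-y\|_1\ge\mathbb E\|Z\|_1$ for every fixed $y$.
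- **Random signs.** $\mathbb E|\sum_i\sigma_ib_i|$ is at least $\max_i|b_i|$ by Jensen's inequality, and at least $\|b\|_2/\sqrt2$ by Khintchine's inequality (Szarek, 1976).

### B.1 From a lower bound to a factorization

This subsection serves both settings. Let $O_s(p)$ be the law of what the learner observes when the expert uses the action distribution $p$ at state $s$.

- With actions, take $O_s(p)=p$ and $\rho=6\mathcal E_n$. The next state can be dropped, since the learner can simulate it.
- Without actions, take $O_s(p)=P_sp$ and $\rho=6\mathcal E_n^{\rm obs}$.

Write $\operatorname{aff}(q,q')=\sum_o\sqrt{q(o)q'(o)}$ for the Hellinger affinity. A *probe* is a tuple $e=(s,p^+,p^-,w)$ with $0<w\le1/2$ and
$$nw\,\big[1-\operatorname{aff}(O_s(p^+),O_s(p^-))\big]\le1/8 .$$
Its weight is $w$ and its *effect* is $x_e=P_s(p^+-p^-)$.

**Lemma B.1.** *Every list of probes of total weight at most one, with repetitions allowed, satisfies $\big\|(\sum_iw_i^2x_i^2)^{1/2}\big\|_1\le\rho$.*

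*Proof.* Given signs $\sigma$, generate a state and an action as follows. With probability $w_i$, choose index $i$, state $s_i$ and an action from $p_i^{\sigma_i}$. With the remaining probability, choose index $0$, a fixed state and a uniform action. The law $\nu$ of the state does not depend on $\sigma$. Let the expert $\pi_\sigma$ be the conditional law of the action given the state. Then, for a fixed vector $y_0$,
$$\pi_\sigma\cdot\nu=y_0+\tfrac12\sum_i\sigma_iw_ix_i .$$
Let $\eta$ draw $\sigma$ uniformly. We also reveal the index of each demonstration, which can only help the learner.

The laws of the data under two sign vectors that differ in one coordinate have affinity at least $(1-\frac1{8n})^n\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$. The likelihood factorizes over $i$, so the signs are independent given the data. Let $m_i$ be their posterior means. Then $\mathbb E|m_i|$ is the total variation distance between the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, $\mathbb E|m_i|\le1/2$.

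We can sample the posterior as follows. Put each $i$ in a set $U$ independently with probability $1-|m_i|$. Give each $i\in U$ a fresh uniform sign $\sigma_i'$, and give every other $i$ the sign of $m_i$. Condition on the data, the learner's output and $U$, and apply the symmetry fact. Then apply Jensen's inequality to $U$, which is independent of $\sigma'$. This gives
$$\mathbb E\,\ell^\mu_1(\hat\pi)\ge\frac12\,\mathbb E\Big\|\sum_{i\in U}\sigma_i'w_ix_i\Big\|_1\ge\frac12\,\mathbb E\Big\|\sum_i\Pr(i\in U)\,\sigma_i'w_ix_i\Big\|_1 .$$
Since $\Pr(i\in U)\ge1/2$, Khintchine's inequality in each coordinate bounds the right side below by $\|(\sum_iw_i^2x_i^2)^{1/2}\|_1/(4\sqrt2)$. The claim follows because $4\sqrt2\le6$. ∎

**Lemma B.2.** *For any finite family of probes, there are vectors $\psi_e$ and a linear map $D$ such that, for all $e$ and $y$,*
$$\|\psi_e\|_2^2\le1/w_e,\qquad\|x_e-D\psi_e\|_1\le5\rho,\qquad\|Dy\|_1\le\sqrt5\,\rho\,\|y\|_2 .$$

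*Proof.* If $\rho=0$, all effects vanish by Lemma B.1 and there is nothing to prove. Otherwise, start from the empty list and let $g=(\sum_iw_i^2x_i^2)^{1/2}$ for the current list. As long as appending some probe $e$ raises $\|g\|_1$ by more than $2\rho w_e$, append it.

The total weight $w_{\rm tot}$ stays below $1/2$. Indeed, if this holds before a step, then $w_{\rm tot}\le1$ after it, and Lemma B.1 gives $2\rho w_{\rm tot}<\|g\|_1\le\rho$. The process therefore stops. At that point $\|g\|_1\le\rho$, and every probe in the family satisfies
$$\sum_z\Big(\sqrt{g(z)^2+w_e^2x_e(z)^2}-g(z)\Big)\le2\rho w_e .$$
The quantity $\sqrt{g^2+b^2}-g$ is at least $(\sqrt2-1)|b|$ when $|b|\ge g$, and at least $(\sqrt2-1)b^2/g$ when $|b|<g$. Let $S_e=\{z:w_e|x_e(z)|<g(z)\}$. Since $2/(\sqrt2-1)\le5$,
$$\sum_{z\notin S_e}|x_e(z)|+w_e\sum_{z\in S_e}\frac{x_e(z)^2}{g(z)}\le5\rho .$$
Define $\psi_e=x_e/\sqrt{5\rho g}$ on $S_e$ and $\psi_e=0$ elsewhere, and let $(Dy)(z)=\sqrt{5\rho g(z)}\,y(z)$. The last display gives the first two claims. The third follows from Cauchy–Schwarz and $\|g\|_1\le\rho$. ∎

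### B.2 Proof of Theorem 5.1

For each $(s,a)$, take the probe at $s$ that compares action $a$ with action $1$ and has weight $1/(8n)$. Its effect is $P_{s,a}-P_{s,1}$. Let $\psi(s,a)$ be its vector from Lemma B.2. Then (4) holds with
$$o_s=P_{s,1},\qquad\alpha=5\rho,\qquad\lambda=\sqrt5\rho,\qquad Q=\sqrt{8n}.$$
Take $B=\ln K$, so that (2) gives the stated norm. The two bounds in Lemma 4.2 are $1$ and $1+4\sqrt8\le13$. By (5), the corresponding losses are at most $(10+\sqrt5)\rho\le75\mathcal E_n$ and $(10+13\sqrt5)\rho\le240\mathcal E_n$. The bound on the gap follows from (1).

To reduce the dimension, let $Y$ be the symmetric convex hull of the features. Let $\Gamma$ have $k$ rows with independent $N(0,1/k)$ entries, and let $\zeta$ be a standard Gaussian vector. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives
$$\mathbb E\sup_{y\in Y}\big|\|\Gamma y\|_2-\|y\|_2\big|\le\frac{O(1)}{\sqrt k}\,\mathbb E\sup_{y\in Y}\langle\zeta,y\rangle=O\Big(Q\sqrt{\ln(K|\mathcal S|)/k}\Big).$$
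So for some $k=O(n\ln(K|\mathcal S|))$, some $\Gamma$ makes this supremum at most one. The features $\Gamma\psi$ have norm at most $Q+1$. Since $\Delta(\pi)\in2Y$, we also have $\|\Delta(\pi)\|_2\le\|\Gamma\Delta(\pi)\|_2+2$. Apply Lemma 4.2 to $\Gamma\psi$ and use (5) as before. ∎

### B.3 Proof of Theorem 5.2

Let $X=\{P_{s,a}-P_{s,1}\}$ and $M=\lceil2nK\ln K/\epsilon^3\rceil$, so that $M\le\epsilon N$. We first show that
$$\big\|\max_{i\le M}|x_i|\big\|_1\le8\epsilon M\qquad\text{for all }x_1,\dots,x_M\in X.\tag{7}$$

Write $x_i=P_{s_i,a_i}-P_{s_i,1}$. Let $\nu$ be the law of $s_i$ for a uniform index $i$, and let $p$ be the next-state law from $\nu$ under uniform actions. Partition $\mathcal S$ into sets $A_i$ on which $|x_i|$ attains the maximum. Call $i$ *light* if $p(A_i)\le1/(\epsilon M)$. At most $\epsilon M$ indices are not light. Put
$$r_\sigma=\sum_{i\text{ light}}\sigma_i\operatorname{sign}(x_i)\mathbf 1_{A_i}.$$
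Task $\sigma$ starts from $\nu$, has cost $(1-r_\sigma)/2$ at the second level, and has an optimal deterministic expert. We refer to $r_\sigma$ as the reward.

Since $\mathbb E\langle P_{s_i,1},r_\sigma\rangle=0$, the expert's mean reward is at least
$$\frac1M\sum_i\mathbb E\langle x_i,r_\sigma\rangle_+=\frac1{2M}\sum_i\mathbb E|\langle x_i,r_\sigma\rangle|\ge\frac1{2M}\sum_{i\text{ light}}\|x_i\mathbf 1_{A_i}\|_1 .$$
For the learner, condition on the demonstrated initial states and on its own randomness, which are independent of $\sigma$. Its output is then one of at most $K^n$ rules. Each has a next-state law $y\le Kp$, so $\sum_{i\text{ light}}y(A_i)^2\le K/(\epsilon M)$. By Massart's lemma, the learner's mean reward is at most $\sqrt{2nK\ln K/(\epsilon M)}\le\epsilon$.

By hypothesis, the expert's mean reward is therefore at most $3\epsilon$. So the light indices contribute at most $6\epsilon M$ to the left side of (7). Each of the others contributes at most $2$, which proves (7).

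Now choose $x_1,\dots,x_M$ greedily, each maximizing the increase of $\|\max_i|x_i|\|_1$. By (7), some step increases it by at most $8\epsilon$. Let $g$ be the running maximum just before that step. Then $\|g\|_1\le8\epsilon M$, and $\|(|x|-g)_+\|_1\le8\epsilon$ for all $x\in X$.

For $x=P_{s,a}-P_{s,1}$, clip $x$ to $[-g,g]$ and divide by $\sqrt g$ to obtain $\psi(s,a)$, with $0/0=0$. Then $\|\psi(s,a)\|_2^2\le\|x\|_1\le2$. With $Dy=\sqrt g\,y$, condition (4) holds for $\alpha=8\epsilon$ and $\lambda=\sqrt{8\epsilon M}$. Take $B=\sqrt N\ln K$. Lemma 4.2 and (5) bound the expected loss by
$$16\epsilon+(1+4\sqrt2)\sqrt{8\epsilon M/N}\le35\epsilon,$$
and (1) completes the proof. ∎

## Appendix C: Proofs for Observations Alone

We prove Theorem 6.1. Fix a state $s$ and let $\bar P=\frac1K\sum_aP_{s,a}$. For $v\in\mathbb R^K$ with $\sum_av_a=0$, define $u[v]=P_sv/(K\bar P)$ on the support of $\bar P$. This is the conditional mean of $v_a$ given the next state, when $a$ is uniform. Hence
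$$|u[v]|\le\|v\|_\infty,\qquad\mathbb E_{\bar P}\,u[v]=0,\qquad\mathbb E_{\bar P}\,u[v]^2\le\|v\|_2^2/K .$$
Choose an orthonormal basis $v_1,\dots,v_{K-1}$ of the sum-zero vectors that diagonalizes the quadratic form $\mathbb E_{\bar P}u[v]^2$. The functions $u_i=u[v_i]$ are orthogonal under $\bar P$, and $\kappa_i:=\mathbb E_{\bar P}u_i^2\le1/K$. Expanding the point mass at $a$ in this basis gives
$$P_{s,a}=\bar P\Big(1+K\sum_iv_i(a)u_i\Big).\tag{8}$$

**The probes.** Take $p^\pm=(\mathbf 1\pm v_i)/K$. The observation laws are $\bar P(1\pm u_i)$, and their affinity is $\mathbb E_{\bar P}\sqrt{1-u_i^2}\ge1-\kappa_i$. So the weight $w_i=\min\{1/2,\,1/(8n\kappa_i)\}$ gives a probe with effect $x_i=2\bar Pu_i$.

Apply Lemma B.2 to all these probes, over all states at once, to obtain vectors $\psi_i$ at each state and a common map $D$. If $w_i=1/2$, then Lemma B.1 for this one probe gives $\|x_i\|_1\le2\rho$, and we reset $\psi_i=0$. In all cases,
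$$\|\psi_i\|_2^2\le8n\kappa_i,\qquad\|x_i-D\psi_i\|_1\le5\rho .$$

**The features.** Define
$$\psi(s,a)=\sum_iv_i(a)\,\psi_i,\qquad\hat\psi(s,s')=\sum_{i:\kappa_i>0}\frac{u_i(s')}{K\kappa_i}\,\psi_i .$$
Since $\sum_iv_i(a)^2\le1$ and $\sum_i\kappa_i\le1$, Cauchy–Schwarz gives $\|\psi(s,a)\|_2^2\le8n$. By (8), $\mathbb E_{P_{s,a}}u_i=K\kappa_iv_i(a)$, so $\hat\psi(s,s')$ has mean $\psi(s,a)$ when $s'\sim P_{s,a}$. Using $P_{s,a}\le K\bar P$ and orthogonality,
$$\mathbb E_{P_{s,a}}\|\hat\psi(s,s')\|_2^2\le K\sum_{i:\kappa_i>0}\frac{\|\psi_i\|_2^2}{K^2\kappa_i}\le8n .$$
Thus Lemma 4.2 applies with $Q=\sqrt{8n}$. With $B=\ln K$ it gives $\mathbb E\|\Delta(\hat\pi)\|_2\le13$.

By (8), $P_{s,a}=\bar P+\frac K2\sum_iv_i(a)x_i$, and $\sum_i|v_i(a)|\le\sqrt K$. Hence (4) holds for the map $\frac K2D$, with
$$o_s=\bar P,\qquad\alpha=\tfrac52K^{3/2}\rho,\qquad\lambda=\tfrac{\sqrt5}2K\rho .$$
By (5), the expected loss is at most $(5K^{3/2}+15K)\rho$. Since $K\ge 2$, this is at most $100K^{3/2}\mathcal E_n^{\rm obs}$. The bound on the gap follows from (1). ∎

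## Appendix D: Proofs for a Common Initial Distribution

Let $\mathcal D_h$ be the set of all distributions $\nu_h^{\boldsymbol\pi}$. It is convex, being a linear image of the polytope of occupancy measures. Note that $I(r)\ge1$.

### D.1 Proof of Theorem 7.1

**Lemma D.1.** *Each $\mathcal D_h$ can be covered by at most $e^{I(r)}$ closed $\ell_1$ balls of radius $r$.*

*Proof.* Take $M$ experts whose distributions at level $h$ are pairwise more than $r$ apart, and let $\eta$ be uniform on them. Let $n=n(r/4)$. By Markov's inequality, some learner comes within $r/2$ of the correct distribution with probability at least $1/2$. The sets of outputs that succeed for different experts are disjoint. The law of the data under any expert is at most $K^{nH}$ times its law under the uniform policy. Hence $1/2\le K^{nH}/M$, and so $\ln M\le I(r)$. A maximal separated set is a cover. ∎

**Lemma D.2.** *There is $\bar\nu\in\mathcal D_h$ such that $\|(\nu-C\bar\nu)_+\|_1\le\delta$ for all $\nu\in\mathcal D_h$.*

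*Proof.* Pick any $\nu_0\in\mathcal D_h$. For as long as possible, append $\nu_i\in\mathcal D_h$ with $\|(\nu_i-\max_{j<i}\nu_j)_+\|_1>\delta$. Suppose that $k\ge1$ elements have been appended, and consider
$$Y=\nu_0+\frac1k\sum_{i=1}^k\frac{1+\sigma_i}2(\nu_i-\nu_0)\in\mathcal D_h .$$
For every fixed $y$, the two facts at the start of Appendix B give
$$\mathbb E\|Y-y\|_1\ge\frac1{2k}\big\|\max_i|\nu_i-\nu_0|\big\|_1\ge\frac1{2k}\big\|\max_{0\le i\le k}\nu_i-\nu_0\big\|_1\ge\frac\delta2 .$$
Changing one sign moves $Y$ by at most $2/k$. By McDiarmid's inequality, $\Pr(\|Y-y\|_1\le\delta/4)\le e^{-\delta^2k/32}$. Lemma D.1 then forces $k\le32I(\delta/4)/\delta^2$.

So the process stops with at most $C$ distributions, counting $\nu_0$. Their average $\bar\nu$ satisfies $\max_i\nu_i\le C\bar\nu$, and the stopping condition gives the claim. ∎

Fix $h$ and this $\bar\nu$. For a function $t(s,a)$, put
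$$p_t=\frac1K\sum_{s,a}\bar\nu(s)\,t(s,a)\,P_{s,a},\qquad p=p_{\mathbf 1},\qquad u_t=p_t/p,$$
with $0/0=0$. Let $\mathcal T$ be the set of $t$ with $|t|\le1$ and $\sum_at(s,a)=0$ for all $s$. For $t\in\mathcal T$ we have $|u_t|\le1$. Also $(1+t)/K$ is a decision rule, so $p+p_t\in\mathcal D_{h+1}$.

Choose $t_1,t_2,\ldots\in\mathcal T$ for as long as possible, subject to
$$\|p_{t_i}\|_1>\beta,\qquad\sum_{j<i}\langle p_{t_i},u_{t_j}\rangle^2\le1/N.\tag{9}$$

**The selection stops before $N$ steps.** Suppose that $t_1,\dots,t_N$ exist. The Gram matrix of the $u_{t_i}$ in $L_2(p)$ has entries $\langle p_{t_i},u_{t_j}\rangle$. Its diagonal entries are at most one, and by (9) its off-diagonal part has Frobenius norm at most $\sqrt2$. Its operator norm is therefore at most $3$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$, and put $t=N^{-1/2}\sum_i\zeta_it_i$. Since $\|p_t\|_1\le\|u_t\|_{L_2(p)}$, the linear map $\zeta\mapsto p_t$ is $\sqrt{3/N}$-Lipschitz from $\ell_2$ to $\ell_1$. Moreover,
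$$\mathbb E\|p_t\|_1=\sqrt{2/\pi}\,\Big\|\Big(\frac1N\sum_ip_{t_i}^2\Big)^{1/2}\Big\|_1\ge\sqrt{2/\pi}\,\frac1N\sum_i\|p_{t_i}\|_1\ge\frac{3\beta}4 .$$
By symmetry and Gaussian concentration, for every fixed $y$,
$$\Pr(\|p_t-y\|_1\le\beta/2)\le e^{-\beta^2N/96}.\tag{10}$$

Let $\tilde t$ equal $t$ at the states where $\max_a|t(s,a)|\le\Lambda$, and let it vanish at the other states. Then $\tilde t/\Lambda\in\mathcal T$, so $p_{\tilde t}\in\Lambda(\mathcal D_{h+1}-p)$. Each $t(s,a)$ is a centered Gaussian of variance at most one. By Cauchy–Schwarz and a union bound over actions,
$$\mathbb E\|p_t-p_{\tilde t}\|_1\le\big(2Ke^{-\Lambda^2/2}\big)^{1/2}\le\beta/8 .$$
So with probability at least $1/2$, $p_t$ lies within $\beta/4$ of $\Lambda(\mathcal D_{h+1}-p)$. By Lemma D.1, this set is covered by $e^{I_0}$ balls of radius $\beta/4$, where $I_0=I(\beta/(4\Lambda))$. Together with (10), this gives
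$$\tfrac12\le e^{I_0-\beta^2N/96}\le e^{-I_0}<\tfrac12,$$
a contradiction.

**The representation.** Let the selection stop after $k<N$ steps, and define $\psi(s,a)=(\langle P_{s,a},u_{t_j}\rangle)_{j\le k}$. Take $Q=B=\sqrt N$. By (2), the resulting $\phi_h$ has dimension and norm at most $KN$.

Given an expert, let $\nu=\min(\nu_h^*,C\bar\nu)$. Part 1 of Lemma 4.2, applied to $\nu$ and $\pi_h^*$, gives $\theta$ with $\|\Delta(\pi_\theta)\|_2\le(\ln K)/\sqrt N$. Define
$$t(s,a)=\frac{\nu(s)}{C\bar\nu(s)}\big(\pi_h^*(a|s)-\pi_\theta(a|s)\big).$$
Then $t\in\mathcal T$ and $CKp_t=\pi_h^*\cdot\nu-\pi_\theta\cdot\nu$. The vector $(\langle p_t,u_{t_j}\rangle)_{j\le k}$ equals $\Delta(\pi_\theta)/(CK)$, so its squared norm is at most $1/N$. Since $t$ cannot be appended in (9), we must have $\|p_t\|_1\le\beta$. By Lemma D.2,
$$\ell_h^\mu(\pi_\theta)\le CK\beta+2\|\nu_h^*-\nu\|_1\le3\delta.\qquad∎$$

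### D.2 Proof of Corollary 7.2

Theorem 7.1 shows that 1 implies 2, and 3 clearly implies 1. To see that 2 implies 3, take representations of dimension $d$ and norm $R$ that achieve loss $\delta$.

Changing $W$ by $\delta/(2R)$ in Frobenius norm changes each action distribution by at most $\delta$ in $\ell_1$. So there is a list of $M\le(1+4R/\delta)^{KdH}$ policies such that every expert is within $2H\delta$ of one of them at all levels.

Each state-only trajectory gives a sample of $(h,s_h)$ with $h$ uniform. Among $M$ candidate distributions, the minimum distance estimate has expected $\ell_1$ error at most three times that of the best candidate, plus $O(\sqrt{\ln M/n})$ (Devroye and Lugosi, 2001, Chapter 6). The selected policy therefore satisfies
$$\mathbb E\max_h\|\nu_h^{\hat{\boldsymbol\pi}}-\nu_h^*\|_1\le6H^2\delta+O\big(H\sqrt{\ln M/n}\big).$$
Taking $\delta=\epsilon/(12H^2)$ proves statement 3. ∎

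### D.3 Proof of Theorem 7.3

Let $M=2^{H-3}$ and let the actions be $\pm1$. Let $\bar\nu$ be the product distribution on $\{-1,0,1\}^M$ under which each coordinate takes each nonzero value with probability $p/2$. Let $\nu_j$ be $\bar\nu$ conditioned on $y_j\ne0$.

The first $H-2$ levels form a binary tree with leaves $j\in[M]$. From leaf $j$, either action leads to a state $y\sim\nu_j$. From $y$, action $a$ leads to an absorbing state $z\in\{\pm1\}^M$. Here $z_i=ay_i$ when $y_i\ne0$, and the other coordinates are independent uniform signs. The $y$-states and the $z$-states are distinct.

**Part 1.** A deterministic expert visits a single leaf $j$, which one demonstration reveals. Because $\nu_j$ is symmetric, the law of $ay$ has a density $f$ with respect to $\nu_j$, and $0\le f\le2$. Let $F$ be the density of $z$ with respect to the uniform distribution. Its Fourier coefficients are
$$\hat F(S)=\mathbb E\prod_{i\in S}z_i=\mathbb E_{\nu_j}\Big[f(y)\prod_{i\in S}y_i\Big].$$
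Under $\nu_j$ these monomials are orthogonal, with squared norms $p^{|S\setminus\{j\}|}$. Bessel's inequality gives
$$\sum_{S\not\subseteq\{j\}}\hat F(S)^2\le p\,\mathbb E_{\nu_j}(f-1)^2\le p .$$
So $F$ is within $\sqrt p$ in $L_1$ of $1+\tau z_j$, where $\tau=\mathbb E[ay_j]$.

The learner estimates $\tau$ by its sample mean $\hat\tau$, goes to leaf $j$, and plays $a=y_j$ with probability $(1+\hat\tau)/2$. Its final density is exactly $1+\hat\tau z_j$, and it matches the expert at all earlier levels. Part 1 follows from $\mathbb E|\hat\tau-\tau|\le1/\sqrt n$.

**Part 2.** Let expert $j$ go to leaf $j$ and play $a=y_j$. It is optimal for the terminal cost $\mathbf 1\{z_j=-1\}$. Let $\eta$ be uniform over $j$.

Given $\phi$, let $\theta_j$ be the difference between the two rows of the best head for task $j$, so that $\|\theta_j\|_2\le\sqrt2$. This head has mean action $\tanh(\langle\theta_j,\phi(y)\rangle/2)$. Using $z_j$ as the discriminator for task $j$,
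$$L_{H-1}(\phi)\ge1-\frac1{pM}\,\mathbb E_{\bar\nu}\sum_jy_j\tanh\big(\langle\theta_j,\phi(y)\rangle/2\big).$$
Condition on the support $T$ of $y$. The expectation of the sum is then at most
$$\mathbb E_\sigma\sup_{\|u\|_2\le R}\ \sum_{j\in T}\sigma_j\tanh(\langle\theta_j,u\rangle/2).\tag{11}$$
By the contraction inequality, (11) is at most $R\sqrt{|T|/2}$.

For a bound in terms of $d$, write $\tanh(x/2)=2\Pr(x>\omega)-1$, where $\omega$ has the logistic distribution. For fixed $\omega$, the sets $\{j:\langle\theta_j,u\rangle>\omega\}$ have VC dimension at most $d+1$. The chaining bound for VC classes (Vershynin, 2018, Section 8.3) then shows that (11) is $O(\sqrt{d|T|})$.

Since $\mathbb E|T|=pM$, Jensen's inequality yields
$$L_{H-1}(\phi)\ge1-O\Big(\sqrt{\min(d,R^2)/(pM)}\Big),$$
which proves part 2. ∎

**Remark D.3.** The same estimate shows that the norm in Theorem 5.1 has the right order in $n$. Take $M$ states with two actions each, and let the next state be absorbing and record $(s,a)$. Then $\mathcal E_n=O(\sqrt{M/n})$. For a uniform start and a uniformly random deterministic expert, the bounds on (11), with heads and features exchanged, give $L_1(\phi)\ge1-O(\sqrt{\min(d,R^2)/M})$. When $n$ is a large constant multiple of $M$, the conclusion of Theorem 5.1 therefore forces both $d$ and $R^2$ to be $\Omega(n)$.
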